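# The Limits of Linear Programming for Offline Reward Learning under Arbitrary Sampling Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline inverse reinforcement learning (IRL) seeks the reward functions under which an expert is nearly optimal. Kim, Zhang, Ozdaglar and Parrilo (2024) estimate this set from expert trajectories with a small linear program (LP), and propose extending the method to arbitrary sampling policies. We determine how far that extension can go. Let $\beta$ be the discounted probability that the expert leaves the region covered by the data. The rewards for which the data certify $\epsilon_g$-optimality of the expert form a convex set. An LP with $O(|S||A|)$ inequalities contains this set and guarantees suboptimality at most $\epsilon_g+2\beta$. We prove that, in an explicit range of parameters, every fixed improvement of this guarantee requires $2^{\Omega(|S|)}$ inequalities, and that $2^{O(|S|)}|A|$ inequalities suffice. The lower bound uses no complexity assumption and holds for randomized estimators with infinite data. In contrast, the set with $\epsilon_g=0$ always has an exact description of polynomial size.

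## 1 Introduction

IRL infers the reward of a sequential decision problem from the behavior of an expert (Ng & Russell, 2000). Since many rewards explain the same behavior, recent theory targets the whole *feasible reward set* (Metelli et al., 2021; 2023). Offline, this set must be estimated from data that cover only part of the environment.

Zhao et al. (2023) allow an arbitrary sampling policy, with the expert labeling the visited states. They penalize poorly covered state-action pairs, and their accuracy guarantee requires a concentrability condition. Lazzati et al. (2024) study the rewards that are feasible in every model consistent with the data, assuming that the data cover the expert. Lazzati et al. (2025) treat suboptimal experts, using a separate dataset of expert trajectories.

Kim et al. (2024) require the estimate to be described by an LP. One can then select a reward with a linear objective, or add human feedback as linear constraints. Their data come from the expert, and their bound on the expert's suboptimality is a chosen slack $\epsilon_g$ plus truncation and sampling errors. The slack admits rewards for which the expert is only nearly optimal, a feature developed further by Kim et al. (2026). The 2024 paper leaves arbitrary sampling policies to future work.

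This extension brings a new difficulty: the same unknown transitions affect the expert and its competitors. A simple remedy is to evaluate the competitors in the best model and the expert in the worst. It appears wasteful, because only one model is true. We show that, in the worst case, no LP of subexponential size does better.

The paper makes three contributions.

- We give an LP of size $O(|S||A|)$ with guarantee $\epsilon_g+2\beta$, and one of size $2^{O(|S|)}|A|$ for every fixed guarantee above $\epsilon_g$ (Theorem 3.1(a), (b)).
- Our main result is that every fixed guarantee below $\epsilon_g+2\beta$ requires size $2^{\Omega(|S|)}$, already for a slack of order $(1-\gamma)\beta^2/\gamma$ (Theorem 4.4). Both the threshold and the order of the exponent are therefore optimal.
- We show that the slack causes the difficulty. For $\epsilon_g=0$, polynomially many inequalities describe the set exactly (Theorem 3.1(c)).

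Appendix A covers further related work and the sources of our techniques.

## 2 Preliminaries

### 2.1 Markov Decision Process (MDP)

An MDP has finite state and action spaces $S$ and $A$, a kernel $P$, a discount factor $\gamma\in(0,1)$, an initial distribution $\mu_0$, and a reward $r\in[-1,1]^{|S||A|}$. The occupancy measure of a policy $\pi$ is
$$d^\pi_P(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P^\pi(s_h=s,a_h=a).$$
We fix a deterministic expert $\pi_e$ and write its suboptimality as
$$G_P(r):=\max_\pi r^\top d_P^\pi-r^\top d_P^{\pi_e}.$$
By LP duality, $G_P(r)\le\epsilon_g$ if and only if some $v\in\mathbb R^{|S|}$ satisfies
$$v(s)\ge r(s,a)+\gamma P(\cdot|s,a)^\top v\quad\forall(s,a),\qquad(1-\gamma)\mu_0^\top v-r^\top d_P^{\pi_e}\le\epsilon_g.\tag{1}$$

### 2.2 Offline IRL: Learning from an Arbitrary Sampling Policy

The learner knows $\gamma$, $\mu_0$ and $\pi_e$. It observes $N$ independent trajectories of $H$ transitions from a sampling policy $\pi_b$. Let $Z\subseteq S\times A$ contain the *covered* pairs, which occur in such a trajectory with positive probability.

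A *completion* is a kernel that agrees with the true one on $Z$. All completions give the same law to the data. Having *infinite data* means knowing $Z$ and the kernel on $Z$. The *certifiable set* is
$$\mathcal R(\epsilon):=\{r\in[-1,1]^{|S||A|}\mid G_P(r)\le\epsilon\text{ for every completion }P\}.$$
It is convex, because each $G_P$ is convex.

Let $T$ be the first time the expert uses a pair outside $Z$. Its *uncovered mass* is $\mathbb E^{\pi_e}[\gamma^{T+1}]$, with $\gamma^\infty=0$. This number does not depend on the completion.

### 2.3 LP Estimators

The *size* of a polytope of rewards is the least number of inequalities in a linear system that projects onto it. Auxiliary variables and equations are free, and coefficients are arbitrary real numbers. For example, the $\mathcal L^1$ version of the estimate of Kim et al. (2024) has size $O(|S||A|)$.

An *LP estimator* maps the data, possibly at random, to a polytope $\hat{\mathcal R}$. Its size is the largest size of an output. It is **$(\epsilon_g,\epsilon)$-accurate** on an instance if it has two properties.

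- *Soundness.* For each completion $P$, with probability at least $2/3$, every $r\in\hat{\mathcal R}$ has $G_P(r)\le\epsilon$.
- *Completeness.* Each $r\in\mathcal R(\epsilon_g)$ belongs to $\hat{\mathcal R}$ with probability at least $2/3$.

Soundness is the type of guarantee in Theorem 3.3 of Kim et al. (2024), with all policies as competitors. Completeness excludes trivial outputs such as $\{\mathbf 0\}$.

## 3 Offline IRL with Arbitrary Sampling Policies

### 3.1 LP Formulation

Suppose the uncovered mass is at most $\beta$. For a vector $v$ and a scalar $w$, let $P_{s,a}[v,w]$ equal $P(\cdot|s,a)^\top v$ if $(s,a)\in Z$, and $w$ otherwise. Let $\hat{\mathcal R}_{\rm dec}$ be the set of $r\in[-1,1]^{|S||A|}$ for which the following system is feasible:
$$\begin{aligned}
&v^+(s)\ge r(s,a)+\gamma P_{s,a}[v^+,w^+],\quad v^+(s)\le w^+&&\forall(s,a),\\
&v^-(s)\le r(s,\pi_e(s))+\gamma P_{s,\pi_e(s)}[v^-,w^-],\quad v^-(s)\ge w^-&&\forall s,\\
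&(1-\gamma)\mu_0^\top(v^+-v^-)\le\epsilon_g+2\beta.
\end{aligned}\tag{2}$$
This LP is *decoupled*: $v^+$ and $v^-$ refer to different completions.

### 3.2 Optimality Guarantee

**Theorem 3.1.** *Suppose the uncovered mass is at most $\beta$. In each case below, infinite data determine a polytope with $\mathcal R(\epsilon_g)\subseteq\hat{\mathcal R}\subseteq\mathcal R(\epsilon)$ of the stated size.*

*(a) For $\epsilon=\epsilon_g+2\beta$, the size is $O(|S||A|)$, attained by $\hat{\mathcal R}_{\rm dec}$.*

*(b) For $\epsilon>\epsilon_g$, the size is at most $2^{C|S|}|A|$, where $C$ depends only on $\gamma$ and $\epsilon-\epsilon_g$.*

*(c) For $\epsilon=\epsilon_g=0$, the size is $O(|S|^6|A|)$.*

*Proof.* See Appendix B. ∎

**Finite samples.** Let $p_{\min}$ be the least probability, over covered pairs, that a trajectory contains the pair. Put $\iota=\ln(2|S||A|/\delta)$, and suppose $Np_{\min}\ge8\iota$. Then (a) and (b) hold for estimates built from the data, with probability at least $1-\delta$, after $\epsilon$ is increased by $2\epsilon_N$, where
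$$\epsilon_N=\frac4{1-\gamma}\sqrt{\frac{|S|+\iota}{Np_{\min}}}.$$
Appendix B proves this as well. By (b), the term $2\beta$ is therefore not forced by a lack of information.

## 4 Lower Bound for LP Estimators

Throughout this section,
$$0<\beta\le\frac{\gamma^3}{16},\qquad\frac{24(1-\gamma)\beta^2}{\gamma}\le\epsilon_g\le\frac\gamma2.\tag{3}$$

### 4.1 Construction of the Hard Instance

In our instance the expert spreads evenly over blocks of uncovered pairs. So does every competitor that avoids certain reward penalties. A completion that harms the expert therefore harms these competitors too. A competitor can be spared by coordinating its actions across states, but it then pays penalties, because a certain system of equations has no solution. A small LP cannot certify this last fact.

**Parameters.** Let $\theta\le\min\{1/6,\epsilon_g/2\}$ be the reciprocal of a positive integer. Put $t=4/\theta$ and $L=\theta^{-3}$, and fix a prime $p\ge2(tL)^5/\theta$. Define
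$$\Delta=\lceil2\theta^{-2}(L\ln p+1)\rceil,\qquad\alpha=(16e\Delta2^tt^2)^{-1}.$$
These are constants, and an integer $k$ will grow. Let $Q$ be the least power of $p$ with $Q\ge(3kp)^{16}$, and put
$$n=\Delta k,\qquad\Sigma=\mathbb F_p^{\log_pQ},\qquad m=L\lceil\ln Q\rceil.$$

**Constraint system.** Let $\mathcal C\subset\mathbb F_p^t$ consist of the evaluations at $t$ distinct points of the polynomials of degree at most three. It has $p^4$ words. Any four coordinates can be prescribed, so every nonzero word of $\mathcal C^\perp$ has at least five nonzero entries.

We use $n$ constraints on $x\in\mathbb F_p^k$. Constraint $i$ has distinct indices $j_{i1},\dots,j_{it}\in[k]$ and a shift $\omega_i\in\mathbb F_p^t$. It requires
$$(x_{j_{i1}},\dots,x_{j_{it}})\in\mathcal C_i:=\omega_i+\mathcal C.$$
Let $f(x)$ be the fraction of violated constraints. Given lists $\mathcal L_1,\dots,\mathcal L_k\subseteq\mathbb F_p$, call constraint $i$ *hit* if some $c\in\mathcal C_i$ has $c_l\in\mathcal L_{j_{il}}$ for at least five positions $l$.

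**Lemma 4.1.** *For all large $k$, there are a constraint system and distributions $(\phi_\sigma)_{\sigma\in\Sigma}$ on $[m]$ with the following properties.*

*(i) Any $\tau\le\alpha k$ constraints involve at least $(t-2)\tau$ variables.*

*(ii) For any lists of size at most $L$, at most $\theta n$ constraints are hit.*

*(iii) Each $\phi_\sigma$ has at most $\theta m$ support points. For each $y\in[0,1]^m$, at most $L$ symbols $\sigma$ satisfy $\phi_\sigma^\top y<\frac1m\mathbf 1^\top y-\theta$.*

*Proof.* See Appendix C. ∎

**States and actions.** There are an initial state $s_0$, two absorbing states $s_+$ and $s_-$, and a *choice state* for each $i\in[n]$. Each variable $j$ that occurs in a constraint has a block of $m$ *exit states*. The action space is $\{a_0\}\cup\Sigma^t$, and the expert always plays $a_0$.

Define a distribution $\phi_{i,a}$ on exit states as follows. Choose $l\in[t]$ uniformly and go to block $j_{il}$. Within the block, use $\phi_{a_l}$ if $a\in\Sigma^t$, and the uniform distribution if $a=a_0$.

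**Transitions.** Put
$$g=\frac{4\beta}{\gamma^2},\qquad b=\gamma g,\qquad\kappa=\frac{(1-\gamma)g}{\gamma(1-g)},\qquad q=\frac38(1-g)-3\theta b+\frac{\epsilon_g}{2\gamma}.$$
By (3), we have $g,b\le1/4$, $\kappa\le1/3$ and $5/32\le q\le5/8$.

| State | Action | Next state |
|---|---|---|
| $s_0$ | $a\ne a_0$ | a uniform choice state |
| $s_0$ | $a_0$ | a uniform choice state with probability $1/4$, $s_-$ with probability $q$, otherwise $s_+$ |
| choice state $i$ | any $a$ | a draw from $\phi_{i,a}$ with probability $\kappa$, otherwise a uniform choice state |
| exit state | $a\ne a_0$ | $s_-$ |
| exit state | $a_0$ | uncovered |

The sampling policy is uniform, except that it never plays $a_0$ at an exit state. For $H\ge3$ it covers all other pairs. The expert's uncovered mass is
$$\frac\gamma4\cdot\frac{\gamma\kappa}{1-\gamma(1-\kappa)}\cdot\gamma=\frac{\gamma^2g}{4}=\beta.$$

**Rewards.** For $u\in\Sigma^k$, call $a\in\Sigma^t$ *forbidden* at state $i$ if $(\langle u_{j_{il}},a_l\rangle)_{l\le t}\notin\mathcal C_i$. The action $a_0$ is never forbidden. Set $r_u=1-2c_u$, where the cost at choice states is
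$$c_u(i,a)=\frac12+\frac b{1-g}\mathbf 1\{a\text{ is forbidden at }i\}\le1.$$
The cost is $0$ at $s_0$, at $s_+$, and for $a_0$ at exit states. It is $1$ on all remaining pairs.

### 4.2 Size Lower Bound

The first step is that all these rewards are certifiable.

**Lemma 4.2.** *For every $u\in\Sigma^k$, we have $r_u\in\mathcal R(\epsilon_g)$.*

*Proof.* See Appendix D. ∎

For $u,z\in\Sigma^k$, write $x(u,z)=(\langle u_j,z_j\rangle)_{j\le k}$. The second step is a variant of the lifting theorem of Kothari et al. (2017). It allows a prime alphabet and the deletion of a constant fraction of rows and columns.

**Lemma 4.3.** *There is $c'>0$, depending only on the constants above, such that the following holds for all large $k$. Let $U,Y\subseteq\Sigma^k$ each have density at least $1/3$. If*
$$f(x(u,z))-\theta=\sum_{l=1}^{\Lambda}g_l(u)h_l(z)\qquad\forall(u,z)\in U\times Y$$
*with all $g_l,h_l\ge0$, then $\Lambda\ge k^{c'k}$.*

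*Proof.* See Appendix E. ∎

An accurate LP supplies such a factorization, which leads to the main result.

**Theorem 4.4.** *Fix $\gamma,\beta,\epsilon_g$ satisfying (3), and fix $\epsilon<\epsilon_g+2\beta$. There are constants $c,C>0$ and instances with arbitrarily large $|S|$, with $|A|\le|S|^C$ and uncovered mass $\beta$, on which every $(\epsilon_g,\epsilon)$-accurate LP estimator has size at least*
$$2^{c|S|}.$$
*This holds for every $N$ and for infinite data.*

*Proof.* See Appendix F. ∎

**Trade-off between size and optimality.** Under (3), and with polynomially many actions, the worst-case size is $2^{\Theta(|S|)}$ for each $\epsilon\in(\epsilon_g,\epsilon_g+2\beta)$. At the right endpoint it falls to $O(|S||A|)$. For example, let $\gamma=0.99$, $\beta=0.05$ and $\epsilon_g=0.001$. The convex set $\mathcal R(\epsilon_g)$ guarantees suboptimality $0.001$, whereas the best guarantee at subexponential LP size is $0.101$.

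**Hausdorff distance.** Suppose a polytope is within $\mathcal L^\infty$ Hausdorff distance $\rho$ of $\mathcal R(\epsilon_g)$. Enlarging it by a cube of radius $\rho$ adds $O(|S||A|)$ inequalities and makes it complete. Since $G_P$ is $2$-Lipschitz, the result is sound with $\epsilon=\epsilon_g+4\rho$. Every fixed distance $\rho<\beta/2$ thus requires exponential size.

**Scope.** The estimator may be designed for the instance and may take unlimited time to build its LP. The theorem covers every choice of relaxation, linear parameterization and added linear constraints that preserves accuracy. It does not conflict with the guarantee of Kim et al. (2024), which concerns data drawn from the expert.

## 5 Conclusion

With an arbitrary sampling policy, the certifiable reward set remains convex but need not have a small LP approximation. In the range (3), the best worst-case guarantee at subexponential size is exactly $\epsilon_g+2\beta$. We have not determined the threshold for positive slacks below this range or for larger $\beta$, and we have not optimized the constant $c$. It also remains open whether the bound $2^{\Omega(|S|)}$ holds with a constant number of actions, or for semidefinite programs.

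## A Related Work

**Uncertain dynamics.** The set $\mathcal R(0)$ is a discounted analogue of the sub-feasible set of Lazzati et al. (2024), and $\max_PG_P$ parallels the worst compatibility of Lazzati et al. (2025). The LP (2) is an application of robust dynamic programming (Iyengar, 2005). Petrik et al. (2016) showed that comparing two policies in a common uncertain model is less conservative than decoupling them, and that the resulting policy improvement problem is NP-hard. To our knowledge, no earlier work gives an exponential lower bound on the LP size of a reward set.

**LP lower bounds.** The link between LP size and nonnegative factorizations is due to Yannakakis (1991), and Braun et al. (2015) developed it for approximation. Chan et al. (2016) and Kothari et al. (2017) proved LP lower bounds for constraint satisfaction. The latter bounds are exponential in a small power of the number of Boolean variables. Our reduction stores each large symbol in an action and represents it with logarithmically many exit states. This is what yields both an exponent linear in $|S|$ and the exact threshold.

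**Sources of techniques.** Lemma 4.1(iii) is the list form of an averaging sampler (Vadhan, 2012). The local distributions in Appendix E follow Grigoriev (2001), Schoenebeck (2008) and Tulsiani (2009). The inner-product lifting and the decomposition into dense rectangles follow Göös et al. (2016) and Kothari et al. (2017). We fix one party's symbols and only the resulting inner products, in the manner of Göös et al. (2017). The last step is the hyperplane separation bound, as used by Rothvoss (2017). We prove the versions we need in full.

## B Proof of Theorem 3.1

**Part (a).** Suppose (2) is feasible, and let $P$ be a completion. Then $v^+$ satisfies the Bellman inequalities in (1), so it dominates the optimal value function. Likewise, $v^-$ is dominated by the expert's value function. Hence
$$\max_P\max_\pi r^\top d_P^\pi-\min_Pr^\top d_P^{\pi_e}\le\epsilon_g+2\beta.\tag{4}$$

Conversely, take $w^+=\max_sv^+(s)$ and $w^-=\min_sv^-(s)$, and let $v^\pm$ be the fixed points of the two corresponding Bellman operators, which are contractions. Then $v^+$ is the optimal value function of the completion that sends all uncovered pairs to a maximizer of $v^+$. Similarly, $v^-$ is the expert's value function in a completion. Thus (2) is feasible exactly when (4) holds.

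Inequality (4) implies $r\in\mathcal R(\epsilon_g+2\beta)$. For the other inclusion, couple the expert's trajectories in two completions so that they agree through time $T$. Their normalized returns differ in expectation by at most $2\mathbb E\gamma^{T+1}\le2\beta$. Every $r\in\mathcal R(\epsilon_g)$ therefore satisfies (4).

**Part (b).** Let $\ell=\lceil12/((1-\gamma)(\epsilon-\epsilon_g))\rceil$. A *menu* is a list of $\ell^2$ distributions on $S$, each an average of $\ell$ point masses. Form a completion by choosing a menu and two of its entries for each state. Use the first entry for the expert's action if it is uncovered, and the second for all other uncovered actions. The resulting family $\mathcal N$ has at most $|S|^{\ell^3}\ell^{4|S|}$ members.

Let $\hat{\mathcal R}$ consist of the rewards that satisfy (1) for each member of $\mathcal N$, with a separate $v$ for each. It contains $\mathcal R(\epsilon_g)$ and has the stated size.

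Take $r\in\hat{\mathcal R}$ and any completion $P$, with a deterministic optimal policy $\pi$. Let $\Psi(s)\in[-1,1]^2$ be the pair of values of $\pi$ and $\pi_e$ at $s$, multiplied by $1-\gamma$. Divide $[-1,1]^2$ into $\ell^2$ equal squares, and pick a point of the convex hull of $\Psi(S)$ in each square that meets it.

By Carathéodory's theorem, each chosen point is the mean of $\Psi$ under a distribution on at most three states. Rounding its weights to multiples of $1/\ell$ costs at most $4/\ell$ in $\mathcal L^1$. We obtain a menu that approximates the mean of $\Psi$ under any distribution to within $6/\ell$ in both coordinates.

At each state $s$, choose the entries that approximate the rows $(s,\pi_e(s))$ and $(s,\pi(s))$ of $P$. This defines $P'\in\mathcal N$. By the Bellman equations, each of the two normalized values changes by at most $6/((1-\gamma)\ell)$. Hence $G_P(r)\le G_{P'}(r)+\epsilon-\epsilon_g\le\epsilon$.

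**Part (c).** If the uncovered mass is zero, apply (a) with $\beta=0$. Otherwise, the expert visits every state in any completion whose uncovered rows have full support. Optimality from $\mu_0$ then means optimality from every state. Such completions are dense, so $r\in\mathcal R(0)$ if and only if
$$r(s,a)+\gamma P(\cdot|s,a)^\top v_P-v_P(s)\le0\quad\text{for all }P,\ s,\ a\ne\pi_e(s),$$
where $v_P$ is the expert's value function.

The vector $v_P$ does not depend on the row $(s,a)$. If that row is uncovered, it thus suffices to test point masses. We are left with at most $|S|^2|A|$ conditions of the form $r(s,a)+\max_P\psi^\top v_P\le0$, with $\psi$ fixed. We show that, for each $\psi$, a list of $O(|S|^4)$ completions contains a maximizer for every $r$. Since $v_P$ is linear in $r$, this proves (c).

Let $W$ be the set of states where the expert's action is uncovered. Fix $r$ and a maximizing completion. Write $B$ for the expert's transition matrix, $r_e$ for its reward vector, and $v=(I-\gamma B)^{-1}r_e$. If $v$ is constant, all rows in $W$ can be sent to one fixed state without changing $v$. We include this completion in the list.

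Otherwise, let $s_1$ minimize $v$ and let $s_2$ maximize it. Replace each row in $W$ by the mixture of $s_1$ and $s_2$ with the same mean of $v$. This leaves $v$ unchanged. Put $o^\top=\psi^\top(I-\gamma B)^{-1}$.

Moving mass from $s_1$ to $s_2$ in row $j$ changes $\psi^\top v$ at rate $\gamma o_j(v(s_2)-v(s_1))$. By maximality, row $j$ goes to $s_2$ if $o_j>0$, and to $s_1$ if $o_j<0$. Rows with $o_j=0$ can be sent to $s_1$, since this changes neither $o$ nor the objective $o^\top r_e$.

Let $B_0$ be $B$ with the rows in $W$ set to zero. For some scalars $\lambda_1,\lambda_2$,
$$o^\top=(\psi+\lambda_1\mathbf 1_{s_1}+\lambda_2\mathbf 1_{s_2})^\top(I-\gamma B_0)^{-1}.$$
For fixed $s_1,s_2$, the coordinates of this vector are affine functions on the plane that do not depend on $r$. They have $O(|S|^2)$ sign patterns. Together with the choice of $s_1,s_2$, this gives the required list.

**Finite samples.** Estimate each row from the first occurrence of its pair in each trajectory. By the Chernoff bound, with probability at least $1-\delta/2$, every covered pair occurs in at least $Np_{\min}/2$ trajectories. Hoeffding's inequality, with a union bound over pairs and sign vectors, then bounds every row's $\mathcal L^1$ error by $(1-\gamma)\epsilon_N/2$, except with probability $\delta/2$.

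For any fixed uncovered rows, each normalized return changes by at most $\epsilon_N/2$. Thus $G_P$ and the left side of (4) change by at most $\epsilon_N$. Building the polytopes of (a) and (b) from the estimated rows, with slack $\epsilon_g+\epsilon_N$, proves the claim. ∎

## C Proof of Lemma 4.1

Choose the index tuples and the shifts independently and uniformly.

**(i)** Reveal the $t\tau$ indices of $\tau$ given constraints one at a time. For $k\ge2t$, each repeats an earlier index with conditional probability at most $2t\tau/k$. Failure requires at least $2\tau$ repeats. Its probability, over all sets of $\tau\le\alpha k$ constraints, is at most
$$\Big(\frac{e\Delta k}{\tau}\Big)^\tau2^{t\tau}\Big(\frac{2t\tau}k\Big)^{2\tau}=\Big(\frac{4e\Delta2^tt^2\tau}{k}\Big)^\tau\le4^{-\tau}.$$
The sum over $\tau\ge1$ is at most $1/3$.

**(ii)** We may assume that all lists have size $L$, which leaves at most $p^{Lk}$ choices. For fixed lists, constraints are hit independently, each with probability at most
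$$p^4\binom t5(L/p)^5\le\theta/2.$$
By Hoeffding's inequality, (ii) fails with probability at most $p^{Lk}e^{-\theta^2n/2}\le e^{-k}$. Some system therefore satisfies both (i) and (ii).

**(iii)** Let each $\phi_\sigma$ be the empirical distribution of $\theta m$ independent uniform points. If (iii) fails, then for some $L$ distinct symbols the average of $\phi_\sigma^\top y-\frac1m\mathbf 1^\top y$ is below $-\theta$. By linearity, this also happens for some $y\in\{0,1\}^m$. Hoeffding's inequality bounds the probability by
$$Q^L2^me^{-2L\theta^3m}\le(2/e)^m<1.\qquad∎$$

## D Proof of Lemma 4.2

Let $\nu=\frac1n\sum_i\phi_{i,a_0}$. For a vector $y$ on exit states with entries in $[0,1]$, define
$$F_i(y)=\min_a\big[\mathbf 1\{a\text{ is forbidden at }i\}+\phi_{i,a}^\top y\big].$$

**Step 1: competitors spread like the expert.** We claim that
$$\frac1n\sum_iF_i(y)\ge\nu^\top y-3\theta.\tag{5}$$
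Apply Lemma 4.1(iii) to block $j$ of $y$, and let $\Sigma_j$ be the set of exceptional symbols. Take the lists $\mathcal L_j=\{\langle u_j,\sigma\rangle:\sigma\in\Sigma_j\}$.

Suppose $i$ is not hit. An action $a\in\Sigma^t$ that is not forbidden has $a_l\in\Sigma_{j_{il}}$ in at most four positions. Therefore
$$\phi_{i,a}^\top y\ge\phi_{i,a_0}^\top y-\theta-4/t.$$
A forbidden action contributes at least $1$. Hence $F_i(y)\ge\phi_{i,a_0}^\top y-2\theta$. At most $\theta n$ constraints are hit, and $F_i\ge0$ for them. This proves (5).

**Step 2: Bellman equations.** Fix any completion $P$. Let $J^*$ and $J^e$ be the optimal and the expert's discounted costs under $c_u$, multiplied by $1-\gamma$. Both take values in $[0,1]$. With $\Gamma=J^e-J^*\ge0$, we have $G_P(r_u)=2\Gamma(s_0)$.

For an exit state $s$, put $y^*(s)=P(\cdot|s,a_0)^\top J^*$ and $y^e(s)=P(\cdot|s,a_0)^\top J^e$. Then $J^*(s)=\gamma y^*(s)$ and $J^e(s)=\gamma y^e(s)$.

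Let a bar denote the average over choice states, and put $\zeta=\gamma^2\kappa=(1-\gamma)b/(1-g)$. At choice states,
$$\begin{aligned}
J^*(i)&=\tfrac{1-\gamma}2+\zeta F_i(y^*)+\gamma(1-\kappa)\bar J^*,\\
J^e(i)&=\tfrac{1-\gamma}2+\zeta\,\phi_{i,a_0}^\top y^e+\gamma(1-\kappa)\bar J^e.
\end{aligned}\tag{6}$$
Since $1-\gamma(1-\kappa)=(1-\gamma)/(1-g)$, averaging and using (5) gives
$$\bar J^*\ge\frac{1-g}2+b(\nu^\top y^*-3\theta),\qquad\bar J^e=\frac{1-g}2+b\,\nu^\top y^e.\tag{7}$$
At the initial state,
$$J^e(s_0)=\gamma(q+\bar J^e/4),\qquad J^*(s_0)=\gamma\min\{\bar J^*,\,q+\bar J^*/4\}.\tag{8}$$

**Step 3: deviating at the initial state.** Using $F_i\ge0$ in (6) gives $J^*(i)\ge(1-g)/2\ge3/8$. Since $q\ge5/32$, (8) gives $J^*(s_0)\ge\gamma/4$, while $J^e(s_0)\le\gamma$. Thus $J^e-4J^*\le0$ at choice states, at $s_0$, and at $s_\pm$.

At an exit state, $J^e-4J^*$ equals $\gamma$ times an average of its own values. It cannot have a positive maximum there, so it is nonpositive everywhere. In particular, $y^e\le4y^*$. By (7) and the definition of $q$,
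$$q+\bar J^e/4-\bar J^*\le q-\tfrac38(1-g)+3\theta b=\frac{\epsilon_g}{2\gamma}.$$
Together with (8), this shows
$$\Gamma(s_0)\le\max\{\epsilon_g/2,\ \gamma\bar\Gamma/4\}.\tag{9}$$

**Step 4: deviating later.** By (6), $\Gamma(i)\le\zeta+\bar\Gamma$. Also, $\Gamma(s_\pm)=0$, and $\Gamma\le\gamma\|\Gamma\|_\infty$ at exit states. With (9), we obtain
$$\|\Gamma\|_\infty\le\epsilon_g/2+\zeta+\bar\Gamma.$$
By (7), $\bar\Gamma\le b(\|\Gamma\|_\infty+3\theta)$. Using $b\le1/4$ and $\gamma b=4\beta$, we conclude that
$$\frac{\gamma\bar\Gamma}4\le\frac{4\beta}3\Big(3\theta+\zeta+\frac{\epsilon_g}2\Big)\le\frac{\epsilon_g}8+\frac{\epsilon_g}3+\frac{\epsilon_g}{24}=\frac{\epsilon_g}2.$$
The second inequality uses $\beta\le1/16$, $\theta\le\epsilon_g/2$, $\zeta\le16(1-\gamma)\beta/(3\gamma)$ and (3). By (9), $G_P(r_u)\le\epsilon_g$. ∎

## E Proof of Lemma 4.3

We build a linear functional that is almost nonnegative on every rectangle but negative on a submatrix of $f-\theta$. A *rectangle* is a product subset of $\Sigma^k\times\Sigma^k$, and $\mu$ denotes the uniform probability measure on this space. Put
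$$\lambda=Q^{1/16}\ge3kp,\qquad D=\lfloor\alpha k/6\rfloor,\qquad\eta=p^k\lambda^{-D}.$$
Then $\eta\le k^{-\Omega(k)}$. Take $k$ large enough that $D\ge t$ and $\eta\le\theta/4$.

**Step 1: local distributions.** For $\xi\in\mathbb F_p^k$, let $|\xi|$ be its number of nonzero entries. Write $\mathrm e(a)=\exp(2\pi\sqrt{-1}\,a/p)$ and $\chi_\xi(x)=\mathrm e(\langle\xi,x\rangle)$.

A *derivation* of $\xi$ is a family $(\xi_i)_{i\le n}$ of words in $\mathcal C^\perp$ that sum to $\xi$ when $\xi_i$ is placed on the variables of constraint $i$. Its *length* is the number of nonzero words, and its *value* is $\sum_i\langle\xi_i,\omega_i\rangle$.

Consider a derivation of length $\tau\le\alpha k$. Its words have at least $5\tau$ nonzero entries in total. By Lemma 4.1(i), the $\tau$ constraints have at most $2\tau$ repeated indices. At most $4\tau$ of their positions therefore belong to variables that occur more than once. The other nonzero entries survive in the sum, so
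$$\tau\le|\xi|.\tag{10}$$

Call $\xi$ *derivable* if $|\xi|\le3D$ and it has a derivation of length at most $3D$. This derivation is unique, by (10) applied to the difference of two. Write $\mathrm{val}(\xi)$ for its value. Define a linear functional on functions of $x$ by
$$\tilde{\mathbb E}\chi_\xi=\begin{cases}\mathrm e(\mathrm{val}(\xi))&\text{if }\xi\text{ is derivable},\\0&\text{otherwise}.\end{cases}$$
It is real on real functions, and Fourier expansion gives
$$|\tilde{\mathbb E}F|\le p^k\,\mathbb E_x|F(x)|.\tag{11}$$

Let $K\subseteq[k]$ have at most $3D$ elements. By (10), the derivable vectors supported in $K$ form a subspace, and by uniqueness $\mathrm{val}$ is linear on it. On functions of $x_K$, the functional $\tilde{\mathbb E}$ is therefore a true expectation. Its distribution is uniform on the solutions of $\langle\xi,x\rangle=\mathrm{val}(\xi)$, with $\xi$ ranging over that subspace. These solutions satisfy every constraint whose variables lie in $K$.

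For a function $\Phi(u,z)$, define
$$\Phi^\flat(x)=p^k\,\mathbb E_\mu\big[\Phi(u,z)\mathbf 1\{x(u,z)=x\}\big],\qquad\mathcal F(\Phi)=\tilde{\mathbb E}\Phi^\flat.$$
By (11), $|\mathcal F(\Phi)|\le p^k\mathbb E_\mu|\Phi|$.

**Step 2: decomposing a rectangle.** Call $R=X\times X'$ *$K$-structured* if two conditions hold. First, $x(u,z)_K$ is constant on $R$. Second, for every nonempty $T\subseteq[k]\setminus K$, no value of $u_T$ occupies more than a $Q^{-3|T|/4}$ fraction of $X$, and the same holds for $z_T$ and $X'$.

*Claim.* Let $K$ be the disjoint union of $I$ and $I'$. Suppose $u_I$, $z_{I'}$ and $x(u,z)_K$ are constant on a rectangle $R$. Then $R$ can be partitioned into $K_l$-structured rectangles $R_l$ with $K_l\supseteq K$, at most one of which has $K_l=K$, such that
$$\sum_l\mu(R_l)\lambda^{|K_l|-|K|}\le W:=2\sqrt{\mu(R)Q^{-|K|}}.\tag{12}$$

We use induction on $k-|K|$, and then on $|R|$. If $R$ is $K$-structured, (12) follows from $\mu(R)\le Q^{-|K|}$. Otherwise, by symmetry, there is a set $T$ of $\tau\ge1$ indices outside $K$ and a value $\sigma$ such that $X_1=\{u\in X:u_T=\sigma\}$ occupies a fraction $\rho>Q^{-3\tau/4}$ of $X$.

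Apply the induction hypothesis to $(X\setminus X_1)\times X'$ with the same $K$. Its contribution to (12) is at most
$$\sqrt{1-\rho}\,W\le(1-\rho/2)W.$$
Split $X_1\times X'$ into at most $p^\tau$ rectangles according to $(\langle\sigma_j,z_j\rangle)_{j\in T}$. Apply the hypothesis to each, with $I$ replaced by $I\cup T$. By Cauchy–Schwarz and $\rho Q^\tau>\lambda^{4\tau}$, they contribute at most
$$\lambda^\tau\sqrt{p^\tau\rho Q^{-\tau}}\;W\le\rho\,(\sqrt p/\lambda)^\tau W\le\rho W/2.$$
The two contributions sum to at most $W$. Only the first part can contain a piece with $K_l=K$, so the claim follows.

Taking $K=\emptyset$, every rectangle has a structured partition with
$$\sum_l\mu(R_l)\lambda^{|K_l|}\le2.\tag{13}$$

**Step 3: rectangles are almost nonnegative.** Let $R$ be $K$-structured, with $x(u,z)_K=a$. Then
$$\mathbf 1_R^\flat(x)=\mu(R)\,p^{|K|}\mathbf 1\{x_K=a\}\,(1+h(x)),$$
where $1+h$ is the density of the remaining coordinates of $x(u,z)$, for $(u,z)$ uniform on $R$, relative to the uniform distribution.

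Let $\xi\ne0$ have support $T$ outside $K$. The matrix with entries $\mathrm e(\sum_{j\in T}\xi_j\langle u_j,z_j\rangle)$, indexed by $u_T$ and $z_T$, is $Q^{|T|/2}$ times a unitary matrix. The laws of $u_T$ and $z_T$ each have Euclidean norm at most $Q^{-3|T|/8}$. Hence $|\hat h(\xi)|\le\lambda^{-4|\xi|}$.

There are at most $(kp)^\tau$ vectors with $|\xi|=\tau$. It follows that
$$\sum_{\xi\ne0}|\hat h(\xi)|\le\frac12,\qquad\sum_{|\xi|>D}|\hat h(\xi)|\le\lambda^{-D}.\tag{14}$$
Split $h=h_\le+h_>$ according to whether $|\xi|\le D$.

Suppose $|K|\le D$. For $|\xi|\le D$, Step 1 gives
$$|\tilde{\mathbb E}[\mathbf 1\{x_K=a\}\chi_\xi]|\le\tilde{\mathbb E}\mathbf 1\{x_K=a\}.$$
By (14), the term $1+h_\le$ contributes a nonnegative amount to $\mathcal F(\mathbf 1_R)$. By (11) and (14), the term $h_>$ contributes at least $-\eta\mu(R)$.

Now partition an arbitrary rectangle as in (13). The pieces with $|K_l|>D$ have total measure at most $2\lambda^{-D}$, so they contribute at least $-2\eta$. Consequently,
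$$\mathcal F(\mathbf 1_R)\ge-3\eta\qquad\text{for every rectangle }R.\tag{15}$$

**Step 4: a negative submatrix.** Partition $U\times Y$ as in (13). The pieces with $K_l\ne\emptyset$ have total measure at most $2/\lambda\le1/18$, while $\mu(U\times Y)\ge1/9$. There is thus an $\emptyset$-structured rectangle $R^*\subseteq U\times Y$ with $\mu(R^*)\ge1/18$. With $h$ as in Step 3,
$$\mathcal F\big(\mathbf 1_{R^*}(f-\theta)\big)=\mu(R^*)\,\tilde{\mathbb E}[(1+h)(f-\theta)].$$

The local distributions satisfy the constraints, and $D+t\le3D$. Therefore $\tilde{\mathbb E}[\chi_\xi f]=0$ whenever $|\xi|\le D$. By (14), $\tilde{\mathbb E}[1+h_\le]\ge1/2$, and $|\tilde{\mathbb E}[h_>(f-\theta)]|\le\eta$. Hence
$$\mathcal F\big(\mathbf 1_{R^*}(f-\theta)\big)\le\mu(R^*)(\eta-\theta/2)\le-\theta/72.\tag{16}$$

Restrict the assumed factorization to $R^*$. Each product $g_lh_l$ is at most $1$ there, so both factors can be scaled into $[0,1]$. Integrating over their level sets expresses $\mathbf 1_{R^*}g_lh_l$ as an average of indicators of rectangles. By (15), the left side of (16) is at least $-3\eta\Lambda$. We conclude that
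$$\Lambda\ge\frac{\theta}{216\eta}\ge k^{c'k}.\qquad∎$$

## F Proof of Theorem 4.4

Choose $\theta$ in Section 4.1 small enough that
$$\epsilon\le\epsilon_g+2\beta-34\theta\beta.\tag{17}$$
The instance has $k\le|S|\le3+n+km=O(k\log k)$ states and $Q^t+1=k^{O(1)}$ actions.

**Completions and competitors.** For $z\in\Sigma^k$, define a completion $P_z$ as follows. In block $j$, action $a_0$ leads to $s_+$ from the support of $\phi_{z_j}$, and to $s_-$ from the other exit states. Let $y_z$ be the indicator of the exit states that lead to $s_-$. With $\nu$ as in Appendix D, Lemma 4.1(iii) gives $\nu^\top y_z\ge1-\theta$.

Let $\pi_z$ play an action other than $a_0$ at $s_0$, the action $(z_{j_{i1}},\dots,z_{j_{it}})$ at choice state $i$, and $a_0$ elsewhere. Under $P_z$, it visits only exit states that lead to $s_+$. For the reward $r_u$, the fraction of choice states where its action is forbidden is $f(x(u,z))$.

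The calculation in (6)–(8) now gives the normalized costs of $\pi_z$ and of the expert as
$$\gamma\Big[\frac{1-g}2+bf(x(u,z))\Big]\qquad\text{and}\qquad\gamma\Big[q+\frac{1-g}8+\frac b4\nu^\top y_z\Big].$$
Put $\delta_z=d_{P_z}^{\pi_z}-d_{P_z}^{\pi_e}$. Since $r_u=1-2c_u$ and $\gamma b=4\beta$,
$$r_u^\top\delta_z=\epsilon_z-8\beta\big(f(x(u,z))-\theta\big),\qquad\epsilon_z:=\epsilon_g+2\beta\nu^\top y_z-32\theta\beta.\tag{18}$$
By (17), $\epsilon_z\ge\epsilon$.

**Fixing the output.** The output of an accurate estimator has the same law under all completions, for finite or infinite data. Define
$$U=\{u:r_u\in\hat{\mathcal R}\},\qquad Y=\{z:G_{P_z}(r)\le\epsilon\ \ \forall r\in\hat{\mathcal R}\}.$$
By Lemma 4.2 and completeness, $U$ has expected density at least $2/3$. By soundness, so does $Y$. For some output the two densities sum to at least $4/3$, and then each is at least $1/3$. Fix this output, and let $M$ be its size.

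**Factorization.** For $z\in Y$, the affine function
$$\ell_z(r)=\frac{\epsilon_z-r^\top\delta_z}{8\beta}$$
is nonnegative on $\hat{\mathcal R}$. By the affine form of Farkas' lemma, on the feasible set of the LP it equals a nonnegative constant plus a nonnegative combination of the $M$ constraint slacks. The coefficients depend only on $z$.

For each $u\in U$, choose a feasible point of the LP that projects to $r_u$. Its slacks are nonnegative and depend only on $u$. By (18),
$$f(x(u,z))-\theta=\ell_z(r_u)$$
is thus a sum of $M+1$ nonnegative products on $U\times Y$. Lemma 4.3 gives $M+1\ge k^{c'k}$. Since $|S|=O(k\log k)$, we obtain $M\ge2^{c|S|}$ for all large $k$. ∎
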